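# Long-Run Multi-Agent Patrolling on Arbitrary Maps: When Movement Constraints Are Asymptotically Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the patrol model of Fu, Wang and Chen, agents walk between neighbouring areas of a map, and each area is a Markov decision process. If the agents could jump anywhere, the model would be a restless multi-armed bandit. We determine the maps on which walking asymptotically costs nothing in the long-run average. For $N$ areas that forget their past in bounded expected time, there are three answers. Walking is free for identical deterministic areas if and only if the map can be partitioned into $o(N)$ paths. It is free for identical stochastic areas if and only if the map carries a symmetric stochastic matrix whose row maxima sum to $o(N)$. It is free for heterogeneous areas if and only if the independence number $\alpha$ is $o(N)$. In the last case, the optimal cost per area exceeds Whittle's bound by $O(\sqrt{\alpha/N}\log(eN/\alpha))$, regardless of the state spaces and the number of agents. This rate is optimal up to the logarithm. The main step turns a lower bound on the probability of one legal move into a stationary process in which every move is legal.

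## I. Introduction

Robots, vehicles and officers on patrol can reach only nearby places within one time slot. In [1], this restriction was combined with state-dependent costs. Each area of a map is a Markov decision process whose evolution depends on whether it is patrolled, and the agents move along edges without sharing an area. On a complete graph, the restriction disappears and the model becomes the restless multi-armed bandit (RMAB) of [2].

The analysis in [1] fixes the time horizon and replaces every area by a growing clique of identical sub-areas. Patrols, however, often run indefinitely, and maps need not contain large cliques. Moreover, in steady state, the relaxation used in [1] does not depend on the map at all (see Section III-A). This suggests the question studied here: *on which maps do walking agents perform as well, in the long run, as agents that can jump?*

For the average-cost RMAB, asymptotic tightness of Whittle's relaxation was established in [3] under a global attractor condition. In [4], an $O(1/\sqrt N)$ gap was obtained under a synchronization condition. In [5], the same rate was proved for fully heterogeneous arms with a fixed number of budget constraints, under a mixing condition. Further results on weakly coupled processes appear in [6]–[9]. The constraints on a general map differ from such budgets in two ways: there is one for every area, and each links two consecutive slots. A correction made now therefore restricts later decisions, and its effect can accumulate over time.

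Travel has also been modelled through switching costs, for which a relaxation and a heuristic were given in [10]. For deterministic idle-time objectives, sending agents along a common tour is a classical strategy [11], [12]. We know of no earlier characterization of the maps on which movement constraints are asymptotically free.

This paper gives that characterization for three classes of areas, with bounds valid on every connected map. On the complete graph, our general bound gives the $1/\sqrt N$ rate up to a logarithm. On other maps it gives the same bound with $N$ replaced by $N/\alpha$. We also show that the square roots in our bounds cannot be improved.

Several ingredients come from earlier work. Following a simulated copy of each arm is the method of [4]. We convert relative entropy into couplings by Marton's inequality [13]. Permanent bounds were used to count cycles in regular graphs in [14], [15], and one step of Appendix II is a weighted version of the result of [15]. Our main new steps are a probability bound for legal moves (Proposition 1) and a construction that makes legal motion stationary (Proposition 2). No theorem of [1] is used.

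Section II defines the model. Section III treats the relaxation and the two propositions. Section IV constructs the policies, Section V states the main results, and Section VI concludes. The longer proofs are in the appendices.

## II. Model

Write $[N]=\{1,\dots,N\}$. Logarithms are natural unless a base is shown. The symbols $c$ and $C$ denote positive absolute constants that may change between lines, and $C_H$ depends only on $H$. Two sets are *nested* if one contains the other.

### A. The Long-Run Patrol Problem

The *map* is a connected graph $G$ on $[N]$. The neighbourhood $\mathscr B_i$ consists of area $i$ and the areas adjacent to it. For $X,X'\subseteq[N]$, write $X\to X'$ if there is a bijection $f:X\to X'$ with $f(i)\in\mathscr B_i$ for all $i\in X$. These are the legal moves of [1], and the relation $\to$ is symmetric. Agent types do not interact in [1], so we consider one type with $M\in\{0,\dots,N\}$ agents.

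Area $i$ has a finite state space, transition probabilities $p_i(\cdot\mid s,a)$ and costs $c_i(s,a)\in[0,1]$, where $a=1$ means that it is patrolled. In slot $t$, the controller observes all states $S_i(t)$ and chooses an $M$-element set $X(t)$ with $X(t-1)\to X(t)$. Area $i$ receives the action $a_i(t)=\mathbf 1\{i\in X(t)\}$, and the areas then make independent transitions.

An *instance* consists of the areas, $M$ and an initial condition. Its optimal cost is

$$
\Gamma(G)=\inf\ \limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E\,c_i(S_i(t),a_i(t)),
$$

where the infimum is over randomized, history-dependent policies. On the complete graph $K_N$, this is the optimal RMAB cost.

**Memory.** *Let $H$ be a positive integer. Start two copies of an area in arbitrary states, and give them the same actions and independent transitions. The area has memory at most $H$ if the expected time until the two states first coincide is at most $H$, however the common actions are chosen from the past.*

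This is a uniform version of the synchronization assumption in [4]. For an area with deterministic transitions, it says that the last $H$ actions determine the state.

**Example 1.** A *deadline-$H$ area* costs $1$ if it was not patrolled in any of the last $H$ slots, including the current one, and $0$ otherwise. Its state is the idle time capped at $H-1$. It is deterministic and has memory at most $H$.

**Example 2.** A *rate-$p$ incident area* reports an incident at the start of each slot, independently with probability $p$. It costs $1$ if it reports an incident and is not patrolled, and $0$ otherwise. Two copies agree in the next slot with probability at least $1/2$, so its memory is at most $2$.

### B. The Price of Walking

The *price of walking* for an instance is $\Gamma(G)-\Gamma(K_N)$. Among instances with memory at most $H$, denote its supremum by

- $\Pi_H^{\rm det}(G)$ when the areas are identical and deterministic;
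- $\Pi_H^{\rm id}(G)$ when the areas are identical;
- $\Pi_H^{\rm all}(G)$ when the areas are arbitrary.

Three graph parameters will govern these quantities. The *path cover number* $\operatorname{pc}(G)$ is the least number of vertex-disjoint paths covering $G$, with single vertices allowed. The *independence number* $\alpha(G)$ is the largest size of a set of pairwise non-adjacent vertices. Finally, define

$$
\kappa(G)=\min_W\sum_i\max_jW_{ij},
$$

where $W$ ranges over symmetric stochastic matrices with $W_{ij}=0$ for $j\notin\mathscr B_i$. This is the value of a linear program. It satisfies $1\le\kappa(G)\le N$, and it equals $N/(d+1)$ on a $d$-regular graph.

**Lemma 1.** *Every graph $G$, connected or not, satisfies $\kappa(G)\le\alpha(G)$.*

**Lemma 2.** *On a connected map, any set of areas can reach any other set of the same size by legal moves. If $Y\to Y'$ and $X$ is nested with $Y$, then $X\to X'$ for some $X'$ nested with $Y'$.*

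Both lemmas are proved in Appendix I. By Lemma 2, $M$ agents can follow a schedule designed for $M'$ agents with only $|M-M'|$ wrong actions per slot.

## III. Relaxation and Legal Moves

### A. Whittle's Bound

Let $\Gamma^*$ be the minimum of $N^{-1}\sum_{i,s,a}\pi_i(s,a)c_i(s,a)$ over probability distributions $\pi_i$ satisfying

$$
\sum_a\pi_i(s',a)=\sum_{s,a}\pi_i(s,a)p_i(s'\mid s,a)\quad\text{for all }i,s',
\qquad \sum_{i,s}\pi_i(s,1)=M. \tag{1}
$$

Under any policy, every limit point of the expected state-action frequencies satisfies (1). Hence

$$
\Gamma^*\le\Gamma(K_N)\le\Gamma(G). \tag{2}
$$

The relaxation in [1] requires that the expected number of agents moving from area $i$, including those that stay, equal its expected occupancy. A stationary solution of (1) meets this requirement by declaring every visit to be a stay. Thus the steady-state relaxation is the same on every map.

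### B. The Probability of One Legal Move

Suppose that the areas follow a solution of (1) independently. The sets that they request in two consecutive slots are usually not joined by a legal move. The next result limits how unlikely such a move can be.

**Proposition 1.** *Let $\mu_1,\dots,\mu_N$ be distributions on $\{00,01,10,11\}$ with $\mu_i(01)=\mu_i(10)$. Let $k=\alpha(G)$, or let $k=\kappa(G)$ if all the $\mu_i$ are equal. Put $\delta=k/(2N)$. If the pairs $(A_i,A_i')$ are independent with laws $(1-\delta)\mu_i+\delta\mathbf 1_{00}$, then*

$$
\mathbb P\bigl(\{i:A_i=1\}\to\{i:A_i'=1\}\bigr)\ge\exp\bigl(-Ck\log^2(eN/k)\bigr).
$$

Appendix II contains the proof. The extra mass at $00$ lets the proof discard a few areas that it cannot match.

### C. From One Move to Infinitely Many

For each $i$, consider a finite Markov chain with kernel $P_i$ and stationary law $\tilde\pi_i$. We call its states *labels*, and each label $z_i$ carries a bit $a(z_i)$. Let $P$ and $\tilde\pi$ be the product kernel and the product law, and put $Y(z)=\{i:a(z_i)=1\}$. Write $\operatorname{dist}$ for Hamming distance and $\mathcal T(\nu,\nu')$ for its least expectation over couplings of $\nu$ and $\nu'$.

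**Proposition 2.** *Suppose that $\mathbb P(Y(Z)\to Y(Z'))\ge e^{-\Delta}$ when $Z\sim\tilde\pi$ and $Z'\sim P(Z,\cdot)$. Put $\eta=\sqrt{N\Delta/2}$. Then there are a law $\nu$ with $\mathcal T(\nu,\tilde\pi)\le\eta$ and a randomized map $R$ with the following property. If $Z\sim\nu$, $\Xi\sim P(Z,\cdot)$ and $Z^+=R(Z,\Xi)$, then*

$$
Z^+\sim\nu,\qquad Y(Z)\to Y(Z^+)\ \text{almost surely},\qquad \mathbb E\operatorname{dist}(\Xi,Z^+)\le3\eta .
$$

The proof is in Appendix III. The map $R$ repairs a proposed transition and preserves $\nu$ exactly, so it can be applied forever at a constant error rate. The chains need not be reversible or mixing. The reason is that a stationary *binary* sequence is always reversible over two consecutive slots, and legality depends only on the bits.

## IV. Patrol Policies

Fix an optimal solution $(\pi_i)$ of (1). If the areas are identical, average it over $i$, so that all the $\pi_i$ are equal. Each policy below first walks the agents to its starting configuration, using Lemma 2. This takes a bounded number of slots, after which we restart the clock.

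### A. Repair Policy

Choose $k$ and $\delta$ as in Proposition 1. The labels of area $i$ are the pairs $(s,a)$ in the support of $\pi_i$, together with an absorbing label $\dagger$ that has action $0$ and cost $0$. Set

$$
P_i\bigl((s,a),(s',a')\bigr)=p_i(s'\mid s,a)\,\pi_i(a'\mid s'),\qquad
\tilde\pi_i=(1-\delta)\pi_i+\delta\mathbf 1_\dagger .
$$

By (1), both $\pi_i$ and $\tilde\pi_i$ are stationary. Two consecutive actions therefore have equal means, so $01$ and $10$ are equally likely. Propositions 1 and 2 now provide $\nu$ and $R$, with

$$
\eta\le C\sqrt{Nk}\,\log(eN/k). \tag{3}
$$

The controller draws a label vector $Z(1)\sim\nu$ and starts with $X(1)$ nested with $Y(Z(1))$. Call area $i$ *aligned* in slot $t$ if $Z_i(t)=(s,a)$ with $a=a_i(t)$. After observing the next states, the controller takes three steps.

1. It forms a proposal $\Xi$. If $Z_i(t)=\dagger$, then $\Xi_i=\dagger$. Otherwise, write $Z_i(t)=(s,a)$. If $i$ is aligned and $s=S_i(t)$, put $s'=S_i(t+1)$. If not, draw $s'$ independently from $p_i(\cdot\mid s,a)$. Then draw $a'\sim\pi_i(\cdot\mid s')$ and put $\Xi_i=(s',a')$.
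2. It sets $Z(t+1)=R(Z(t),\Xi)$.
3. It moves the agents to a set nested with $Y(Z(t+1))$, as Lemma 2 permits.

Given the entire history through slot $t$, the proposal has law $P(Z(t),\cdot)$. Consequently $Z(t)\sim\nu$ for every $t$, and all moves are legal.

### B. Shuttle Policy

Suppose now that the areas are identical and deterministic. Their common distribution $\pi_i$ is a circulation on the directed state graph, whose arcs are the state-action pairs. It is thus a mixture of uniform distributions on simple cycles. By Carathéodory's theorem in the plane, a mixture of at most three of these cycles has mean action $M/N$ and mean cost $\Gamma^*$.

List the areas along a minimum path cover. Divide the list into three consecutive groups whose sizes are within one of $N$ times the mixture weights. This produces at most $\operatorname{pc}(G)+2$ paths, each assigned to one cycle.

Consider such a path, with areas $1,\dots,n$, and let $u_1\cdots u_\ell$ be the action word of its cycle. Put $r=\lceil\sqrt n\rceil$ and $b=\lfloor(n-r)/\ell\rfloor$. On the first $b\ell$ areas, write $b$ blocks $u_\ell\cdots u_1$, and place an agent at every $1$. Then repeat two phases.

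1. Move all these agents right for $r$ slots, and spend $\ell$ slots reversing the pattern in each block.
2. Move them left for $r$ slots, and spend $\ell$ slots reversing the blocks again.

To reverse a block, let $x_1<x_2<\cdots$ be the current positions and $y_1<y_2<\cdots$ the targets. After $t$ slots, place agent $j$ at the median of $x_j-t$, $y_j$ and $x_j+t$. These positions stay in the block, are strictly increasing in $j$, and change by at most one per slot. The moves are therefore legal.

The $M$ real agents follow the combined schedule by Lemma 2.

## V. Asymptotic Optimality

### A. Performance Bounds

Put $F(x)=\sqrt x\,\log(e/x)$.

**Theorem 1 (Long-Run Bounds).** *On any connected map $G$, every instance with memory at most $H$ satisfies*

$$
\Gamma(G)-\Gamma^*\le
\begin{cases}
CH\,F(\alpha(G)/N)&\text{for arbitrary areas},\\
CH\,F(\kappa(G)/N)&\text{for identical areas},\\
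C_H\sqrt{\operatorname{pc}(G)/N}&\text{for identical deterministic areas}.
\end{cases}
$$

*The repair policy achieves the first two bounds, and the shuttle policy achieves the third.*

We prove this in Appendix IV. For example, identical areas on any connected $d$-regular map, with $d\ge2$, have gap $O(H\log d/\sqrt d)$. This holds whatever the size, diameter or bottlenecks of the map.

Each of the three parameters is also an obstruction, as Appendix V shows.

**Proposition 3.** *For every connected map $G$ and every $H\ge2$,*

$$
\Pi_H^{\rm all}(G)\ge\frac{\lfloor\alpha(G)/2\rfloor}{N},\qquad
\Pi_H^{\rm id}(G)\ge\frac{\kappa(G)^2}{8N^2}-\frac2{\sqrt N},\qquad
\Pi_H^{\rm det}(G)\ge\frac12\Bigl(\frac{\operatorname{pc}(G)}N-\frac1H-\frac HN\Bigr).
$$

*The first inequality already holds with two deterministic kinds of area.*

### B. Maps on Which Walking Is Free

**Theorem 2 (Characterization).** *Along any sequence of connected maps $G$ with $N\to\infty$:*

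1. *$\Pi_H^{\rm det}(G)\to0$ for every $H$ if and only if $\operatorname{pc}(G)=o(N)$.*
2. *$\Pi_H^{\rm id}(G)\to0$ for every $H$ if and only if $\kappa(G)=o(N)$.*
3. *$\Pi_H^{\rm all}(G)\to0$ for every $H$ if and only if $\alpha(G)=o(N)$.*

*Proof.* Sufficiency follows from Theorem 1 and (2). Necessity follows from Proposition 3. In the first case, choose $H$ with $1/H<\limsup\operatorname{pc}(G)/N$. ∎

The three conditions are distinct. A square grid has a Hamiltonian path and $\kappa\ge N/5$, so it satisfies only the first. A hypercube has $\kappa=N/(1+\log_2N)$ and $\alpha=N/2$, so it satisfies only the first two. The scaled maps of [1] are partitioned into cliques of size $h$, so they have $\alpha\le N/h$ and satisfy all three as $h\to\infty$. Cliques are not needed, however: there are connected triangle-free graphs with $\alpha=o(N)$ [21].

### C. Sharpness of the Rates

**Theorem 3 (Sharpness).**

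1. *On a path with $N=3M$ deadline-$3$ areas, $\Gamma(K_N)=0$ and $\Gamma(G)=\Theta(N^{-1/2})$.*
2. *Let $G$ consist of $b$ cliques of size $h$, with one edge joining each pair of consecutive cliques. If $b$ and $h$ exceed an absolute constant, then*
$$\Pi_2^{\rm all}(G)\ge\Pi_2^{\rm id}(G)\ge c\sqrt{\alpha(G)/N}\ge c\sqrt{\kappa(G)/N}.$$

See Appendix VI for the proof. Thus the order of the third bound in Theorem 1 is attained, and the first two are attained up to their logarithmic factors. In the first example, joining the two ends of the path reduces the cost to zero, because equally spaced agents can then circulate.

## VI. Conclusions

We have identified the maps on which long-run patrolling with bounded memory asymptotically achieves the RMAB optimum. Long paths suffice for identical deterministic areas. Randomness requires movement that can be spread over many neighbours. Heterogeneity requires the absence of large independent sets, and once that condition holds, randomness imposes no further one.

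Two questions remain open. The repair policy uses couplings on exponentially large spaces, so it establishes the achievable cost without giving an efficient algorithm. We also do not know whether the logarithm in $F$ can be removed.

## Appendix I. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Starting from zero, raise all entries $W_{ij}$ with $j\in\mathscr B_i$ at unit speed. When row $i$ reaches sum $1$, at time $\theta_i\le1$, freeze row $i$ and column $i$. The final matrix is symmetric and stochastic, with $W_{ij}=\min(\theta_i,\theta_j)$ for $j\in\mathscr B_i$. Hence $\kappa\le\sum_i\theta_i$.

Repeatedly select a remaining vertex $i$ with the largest $\theta_i$, and delete what remains of $\mathscr B_i$. Each vertex $j$ deleted in this round has $\theta_j=W_{ij}$, so the round removes total $\theta$-weight at most $1$. The selected vertices are independent. Therefore $\sum_i\theta_i\le\alpha$. ∎

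*Proof of Lemma 2.* To move $X$ towards a target $X^*$, take a path from some $u\in X\setminus X^*$ to some $v\in X^*\setminus X$. Walk the agent on this path nearest to $v$ to $v$, walk the next agent to the place just vacated, and continue. The net effect is to replace $u$ by $v$. Repetition proves the first claim.

For the second, if $X\subseteq Y$, restrict the given bijection. If $X\supseteq Y$, regard the bijection as a matching between $X$ and a copy of $[N]$, in the bipartite graph that joins $i$ to $\mathscr B_i$. The identity matching covers $X$. Hence augmenting paths enlarge the given matching to one that covers $X$, and they never uncover a vertex of $Y'$. ∎

## Appendix II. Proof of Proposition 1

Write $\operatorname{Ent}$ for Shannon entropy and $D$ for relative entropy. By Jensen's inequality,

$$
D(\nu\Vert\nu')\ge-\log\nu'(E)\quad\text{whenever }\nu(E)=1. \tag{4}
$$

We use two classical facts about the permanent of an $n\times n$ matrix.

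- A zero-one matrix with row sums $d_i$ has permanent at most $\prod_i(d_i!)^{1/d_i}$, where a zero row contributes the factor $0$ [16].
- A doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$ [17], [18].

For a symmetric non-negative matrix $B$, let $\operatorname{haf}B$ be the sum, over perfect matchings, of the products of their edge weights. Then

$$
(\operatorname{haf}B)^2\le\operatorname{per}B. \tag{5}
$$

Indeed, as in [19], superimpose an ordered pair of perfect matchings, and orient each resulting cycle so that its least vertex leaves along the first matching. This is a weight-preserving injection into permutations.

Put $L=\log(eN/k)\ge1$. For a pair of bits $\lambda$, let $\lambda^*$ be the reversed pair. A matching is *compatible* with a vector $(\lambda_i)$ of pairs if $\lambda_j=\lambda_i^*$ on each of its edges $\{i,j\}$.

**Lemma 3.** *Suppose that $U\subseteq[N]$ and $\kappa(G[U])\le k$. There is a set $U'\subseteq U$ with $|U\setminus U'|\le CkL$ and the following property. For every law $\mu$ with $\mu(01)=\mu(10)$, independent $\mu$-distributed pairs on $U'$ admit a compatible perfect matching of $G[U']$ with probability at least $e^{-CkL^2}$.*

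*Proof.* The claim is trivial for empty $U$. Otherwise, let $n=|U|$, let $W$ attain $\kappa(G[U])$, and put

$$
\theta_i=\max_jW_{ij},\qquad \varepsilon_i=\theta_i\bigl(1+2\log_2(1+1/\theta_i)\bigr).
$$

Jensen's inequality and the monotonicity of $x\log(1+N/x)$ give

$$
\sum_i\varepsilon_i\le k\bigl(1+2\log_2(1+N/k)\bigr)\le CkL. \tag{6}
$$

For a permutation, a matching or a family of cycles, let $w(\cdot)$ be the product of the corresponding entries of $W$.

*Step 1: a weighted permanent bound.* Bounds of this kind are known [20], and we derive the one we need. Let $B$ be indexed by a set $U_0\subseteq U$, with $0\le B_{ij}\le W_{ij}$ and row sums $r_i$. We claim that

$$
\operatorname{per}B\le e^{-|U_0|}\prod_{i\in U_0}(r_i+\varepsilon_i). \tag{7}
$$

We have $d!\le(d+1)^{d+1}e^{-d}$, and $2^x\le1+x$ on $[0,1]$. Thus, for $d\ge1$,

$$
e\,(d!)^{1/d}\le(d+1)\,2^{\log_2(d+1)/d}\le g(d):=d+1+2\log_2(d+1).
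$$

Take a zero-one matrix with independent entries of means $B_{ij}/\theta_i$. Its expected permanent is $\operatorname{per}B/\prod_i\theta_i$. By [16], independence of the rows and concavity of $g$, this is at most $e^{-|U_0|}\prod_ig(r_i/\theta_i)$. Since $r_i\le1$, we have $\theta_ig(r_i/\theta_i)\le r_i+\varepsilon_i$, which proves (7).

*Step 2: a random permutation has few cycles.* Draw a permutation $\sigma$ of $U$ with probability $w(\sigma)/\operatorname{per}W$. Exactly $2^{\operatorname{cyc}(\sigma)}$ vectors $x\in\{0,1\}^U$ satisfy $x\circ\sigma=x$. Apply (7) to the matrices $(W_{ij}\mathbf 1\{x_i=x_j\})$ and use $\operatorname{per}W\ge e^{-n}$. After adding $\delta$ to each factor, we obtain

$$
\mathbb E\,2^{\operatorname{cyc}(\sigma)}\le\sum_x\prod_i\Bigl(\varepsilon_i+\delta+\sum_jW_{ij}\mathbf 1\{x_i=x_j\}\Bigr).
$$

Expand the product. Each vertex $i$ chooses either a target $j$, with weight $W_{ij}$, or no target, with weight $\varepsilon_i+\delta$. Every component of the resulting directed graph contains exactly one cycle or exactly one vertex without a target. Summing over $x$ gives a factor $2$ for each component.

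The factors belonging to cycles count the subfamilies $\mathcal C$ of those cycles. Summing first over $\mathcal C$, the right-hand side becomes

$$
\sum_{\mathcal C}w(\mathcal C)\prod_{i\text{ not on }\mathcal C}(1+2\varepsilon_i+2\delta)
\le\prod_i(1+2\varepsilon_i+2\delta)\,
\exp\Bigl(\sum_{\ell\ge1}\frac{\operatorname{tr}W^\ell}{\ell(1+2\delta)^\ell}\Bigr).
$$

Here $\mathcal C$ ranges over families of disjoint directed cycles, including loops. The inequality holds because the cycles of length $\ell$ have total weight at most $\operatorname{tr}W^\ell/\ell$.

Since $W$ is doubly stochastic,

$$
\operatorname{tr}W^\ell=\sum_{i,j}W_{ij}(W^{\ell-1})_{ji}\le\sum_i\theta_i\le k.
$$

As $2\delta=k/N$, the series is at most $k\log(1+N/k)$. With (6), this gives $\mathbb E\,2^{\operatorname{cyc}(\sigma)}\le e^{CkL}$. By Markov's inequality, there is a number $q\le CkL$ such that the permutations with at most $q$ cycles have total weight at least $e^{-n}/2$.

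*Step 3: choice of $U'$.* In each cycle of such a permutation, delete the arc entering its least vertex. Assign the edges of the resulting path alternately to matchings $m_1$ and $m_2$. Each matching misses at most $2q$ vertices. The pair $(m_1,m_2)$ determines $\sigma$, and $w(\sigma)\le w(m_1)w(m_2)$. Hence the matchings that miss at most $2q$ vertices have total weight at least $e^{-n/2}/\sqrt2$.

There are at most $\delta^{-2q}(1+\delta)^N\le e^{CkL^2}$ possible sets of missed vertices. So some set $U'$, of size $n'\ge n-2q$, satisfies

$$
\operatorname{haf}W[U']\ge\exp(-n'/2-CkL^2). \tag{8}
$$

*Step 4: planting a matching.* Draw a perfect matching $m$ of $G[U']$ with probability proportional to $w(m)$. Independently on each of its edges $\{i,j\}$, draw $\Lambda_i\sim\mu$ and put $\Lambda_j=\Lambda_i^*$. Every $\Lambda_i$ has law $\mu$, and

$$
\operatorname{Ent}(\Lambda\mid m)=\tfrac{n'}2\operatorname{Ent}(\mu). \tag{9}
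$$

For a fixed vector $\lambda$, let $Q(\lambda)$ be the probability that $m$ is compatible with it. Put

$$
r_i(\lambda)=\sum_{j\in U'\setminus\{i\}}W_{ij}\mathbf 1\{\lambda_j=\lambda_i^*\}.
$$

Applying (5) and (7) to the symmetric matrix of these summands, and dividing by (8), gives

$$
\log Q(\lambda)\le\tfrac12\sum_{i\in U'}\log(r_i(\lambda)+\varepsilon_i)+CkL^2. \tag{10}
$$

Condition on $m$. If $j\ne i$ is not the partner of $i$, then $\Lambda_i$ and $\Lambda_j$ are independent, so $\mathbf 1\{\Lambda_j=\Lambda_i^*\}/\mu(\Lambda_i)$ has mean $1$. For the partner, its mean is $\mathbb E[1/\mu(\Lambda_i)]\le4$. Therefore

$$
\mathbb E\,\frac{r_i(\Lambda)+\varepsilon_i}{\mu(\Lambda_i)}\le1+4\theta_i+4\varepsilon_i .
$$

By Jensen's inequality, $\mathbb E\log(r_i(\Lambda)+\varepsilon_i)\le-\operatorname{Ent}(\mu)+8\varepsilon_i$.

Given $\Lambda$, the matching lies in a set of prior probability $Q(\Lambda)$. By (4), (6) and (10), the mutual information satisfies

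$$
I(m;\Lambda)\ge-\mathbb E\log Q(\Lambda)\ge\tfrac{n'}2\operatorname{Ent}(\mu)-CkL^2 .
$$

Adding (9) bounds $\operatorname{Ent}(\Lambda)$ from below, and hence

$$
D\bigl(\operatorname{law}(\Lambda)\,\Vert\,\mu^{\otimes U'}\bigr)=n'\operatorname{Ent}(\mu)-\operatorname{Ent}(\Lambda)\le CkL^2 .
$$

The vector $\Lambda$ always admits a compatible perfect matching. A second use of (4) proves the lemma. ∎

*Proof of Proposition 1.* Draw independent pairs from the laws $\mu_i$. Then mark each area independently with probability $\delta$, and replace the marked pairs by $00$.

In the case $k=\kappa(G)$, take $U=[N]$. In the case $k=\alpha(G)$, condition on the set $U$ of areas whose original pair is $01$ or $10$. The original pairs on $U$ are then independent and uniform on these two values, and Lemma 1 gives $\kappa(G[U])\le\alpha(G[U])\le k$.

In either case, apply Lemma 3. With probability at least $e^{-CkL^2}$, the original pairs on $U'$ admit a compatible perfect matching. Independently, the marked set equals $U\setminus U'$ with probability at least $\delta^{CkL}(1-\delta)^N\ge e^{-CkL^2}$.

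When both events occur, the areas with final pair $10$ are matched along edges to those with final pair $01$. Move agents along these edges, and keep the agents at areas with pair $11$ in place. This is the required legal move. ∎

## Appendix III. Proof of Proposition 2

Marton's inequality [13] states that, for a product law $\rho$ on $N$ finite coordinates and any law $\rho'$,

$$
\mathcal T(\rho',\rho)\le\sqrt{N\,D(\rho'\Vert\rho)/2}. \tag{11}
$$

Let $Q_0(z,z')=\tilde\pi(z)P(z,z')$, and let $Q$ be $Q_0$ conditioned on $Y(z)\to Y(z')$. Denote the first and second marginals of $Q$ by $\nu$ and $\nu'$. We have $D(Q\Vert Q_0)\le\Delta$, and both marginals of $Q_0$ equal $\tilde\pi$. The chain rule gives

$$
D(\nu\Vert\tilde\pi)\le\Delta,\qquad D(\nu'\Vert\tilde\pi)\le\Delta,\qquad
\mathbb E_{Z\sim\nu}D\bigl(Q(\cdot\mid Z)\Vert P(Z,\cdot)\bigr)\le\Delta .
$$

By (11) and Jensen's inequality, $\mathcal T(\nu,\tilde\pi)\le\eta$ and

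$$
\mathbb E_{Z\sim\nu}\mathcal T\bigl(P(Z,\cdot),Q(\cdot\mid Z)\bigr)\le\eta. \tag{12}
$$

The laws $\nu$ and $\nu'$ may differ, but they induce the same law of $Y$. To see this, note that under $Q_0$ the bits $a(Z_i)$ and $a(Z_i')$ have equal means, so exchanging them preserves their joint law. By independence across areas, $(Y(Z),Y(Z'))$ is exchangeable under $Q_0$. The conditioning event is symmetric in these two sets, so the pair remains exchangeable under $Q$. Call its common marginal $\chi$.

For each $y$ in the support of $\chi$, the law $\tilde\pi(\cdot\mid Y=y)$ is still a product. The chain rule gives

$$
\mathbb E_{y\sim\chi}D\bigl(\nu(\cdot\mid Y=y)\Vert\tilde\pi(\cdot\mid Y=y)\bigr)\le\Delta,
$$

and the same holds for $\nu'$. By (11), Jensen's inequality and the triangle inequality,

$$
\mathbb E_{y\sim\chi}\mathcal T\bigl(\nu'(\cdot\mid Y=y),\nu(\cdot\mid Y=y)\bigr)\le2\eta. \tag{13}
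$$

Define $R$ in two stages. Given $(Z,\Xi)$, draw $Z'$ from an optimal coupling in (12), conditioned on its first coordinate being $\Xi$. Then $(Z,Z')\sim Q$. Given $Z'$, draw $Z^+$ in the same way from an optimal coupling in (13), with $y=Y(Z')$.

Since $Y(Z')\sim\chi$, we get $Z^+\sim\nu$. Also $Y(Z^+)=Y(Z')$, so the move is legal. Adding (12) and (13) gives $\mathbb E\operatorname{dist}(\Xi,Z^+)\le3\eta$. ∎

## Appendix IV. Proof of Theorem 1

*The repair policy.* Consider three functions of a label vector $z$: its total cost, its number of $\dagger$ labels, and $\bigl||Y(z)|-M\bigr|$. Under $\tilde\pi$, their means are at most $N\Gamma^*$, $\delta N$ and $\delta N+\sqrt N$, respectively. Each function is $1$-Lipschitz in Hamming distance, so passing to $\nu$ increases each mean by at most $\eta$.

The set $X(t)$ is nested with $Y(Z(t))$. Hence the expected number of unaligned areas in any slot is at most

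$$
\beta:=2\delta N+\sqrt N+2\eta .
$$

Let $\tau_i(s,\hat s)\in[0,H]$ be the supremum of the expected meeting time in the definition of memory. Then $\tau_i(s,s)=0$. For $s\ne\hat s$, any common action followed by independent transitions decreases $\tau_i$ by at least $1$ in expectation.

Put $V_i(t)=\tau_i(S_i(t),\hat s)$ when $Z_i(t)$ has state component $\hat s$, and put $V_i(t)=0$ when $Z_i(t)=\dagger$. Let $E_i(t)$ be the event that $i$ is aligned and these two states differ. The construction of the proposal gives

$$
\mathbb EV_i(t+1)\le\mathbb EV_i(t)-\mathbb P(E_i(t))+H\,\mathbb P(i\text{ is unaligned})+H\,\mathbb P(Z_i(t+1)\ne\Xi_i).
$$

Summing over $i$ and $t\le T$,

$$
\sum_{t\le T}\sum_i\mathbb P(E_i(t))\le NH+TH(\beta+3\eta).
$$

The real cost of an area equals the cost of its label unless the area is unaligned or $E_i(t)$ occurs. Therefore

$$
N\Gamma(G)\le N\Gamma^*+\eta+\beta+H(\beta+3\eta).
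$$

Since $1\le k\le N$, (3) yields the first two bounds.

*The shuttle policy.* The last $H$ actions determine the state. Distinct states on a simple cycle are thus preceded by distinct words of length $H$, so $\ell\le2^H$.

Consider a path of $n$ areas whose cycle has mean cost $\bar c$ and mean action $\bar a$. Each area $x$ with $r<x\le b\ell$ remains within the moving row of blocks. In either sweep, it receives $r$ consecutive letters of the periodic word $u_1\cdots u_\ell u_1\cdots$, in the correct order. After $H$ of these letters, its state follows the cycle. Its cost over one sweep and one reversal is therefore at most $r\bar c+H+2\ell$.

At most $2r+\ell$ other areas lie on the path. The path's average cost per slot is thus at most $n\bar c+C_H\sqrt n$. It uses $b\ell\bar a$ agents, which is within $r+\ell$ of $n\bar a$.

By the Cauchy–Schwarz inequality, the sum of $\sqrt n$ over all the paths is at most $\sqrt{N(\operatorname{pc}(G)+2)}$. Hence the combined schedule costs at most $N\Gamma^*+C_H\sqrt{N\operatorname{pc}(G)}$ per slot, and its number of agents $M'$ satisfies $|M-M'|\le C_H\sqrt{N\operatorname{pc}(G)}$. Following it with $M$ agents changes $|M-M'|$ actions per slot. Each changed action affects at most $H+1$ costs, which proves the third bound. ∎

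## Appendix V. Proof of Proposition 3

In this appendix and the next, $u_t$ is the total cost in slot $t$ under an arbitrary policy on $G$. We ignore the first $H$ slots.

*Arbitrary areas.* Put deadline-$2$ areas on a maximum independent set and costless one-state areas elsewhere. Take $M=\lceil\alpha/2\rceil$. On $K_N$, alternating between two configurations gives cost zero. On $G$, an agent's two consecutive positions include at most one vertex of the independent set. Hence $u_t\ge\alpha-M=\lfloor\alpha/2\rfloor$.

*Identical deterministic areas.* Use deadline-$H$ areas and $M=\lceil N/H\rceil$. Round robin has cost zero on $K_N$. On $G$, the agents' last $H$ positions form $M$ walks that cover $N-u_t$ areas. Retain one occurrence of each covered area, and delete the other

$$
MH-(N-u_t)\le u_t+H-1
$$

occurrences. Each deletion creates at most one additional piece, and the remaining pieces are disjoint paths. Adding the uncovered areas as single vertices gives

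$$
\operatorname{pc}(G)\le M+(u_t+H-1)+u_t\le N/H+H+2u_t .
$$

*Identical areas.* Use rate-$p$ incident areas, with $p=\kappa/(2N)$ and $M=\lfloor pN\rfloor$. Let $\mathcal I(t)$ be the set of incidents. On $K_N$, the cost $(|\mathcal I(t)|-M)_+$ is achievable, so $\Gamma(K_N)\le2/\sqrt N$. On any map,

$$
\mathbb E|X(t)\setminus\mathcal I(t)|=\mathbb Eu_t+M-pN\le\mathbb Eu_t. \tag{14}
$$

Consider non-negative matrices supported on the pairs $j\in\mathscr B_i$, with entries at most $p$ and all row and column sums at most $1$. Let $N-d$ be their maximum total mass. Average a maximizer with its transpose, and add each row's deficit to the diagonal. The result is symmetric and stochastic, so $\kappa\le pN+d$. Thus $d\ge\kappa/2$.

By the max-flow min-cut theorem, there are sets $A,B\subseteq[N]$ with

$$
d=|A|-|B|-p\,|\mathcal E|,\qquad \mathcal E=\{(i,j):i\in A,\ j\in\mathscr B_i\setminus B\}.
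$$

An incident in $A$ is either unattended, or attended by an agent whose previous position lies in one of the following three sets:

- the complement of $\mathcal I(t-1)$;
- $\mathcal I(t-1)\cap B$;
- $\mathcal I(t-1)\setminus B$.

The last case requires a pair $(i,j)\in\mathcal E$ with $i\in\mathcal I(t)$ and $j\in\mathcal I(t-1)$. Incidents in different slots are independent, so (14) gives

$$
p|A|\le\mathbb Eu_t+\mathbb Eu_{t-1}+p|B|+p^2|\mathcal E| .
$$

It follows that $2N\Gamma(G)\ge pd\ge\kappa^2/(4N)$. ∎

## Appendix VI. Proof of Theorem 3

*The path.* Round robin gives $\Gamma(K_N)=\Gamma^*=0$, and Theorem 1 gives the upper bound.

For the lower bound, let $x_1(t)<\cdots<x_M(t)$ be the sorted positions. Sorting does not increase the largest displacement, so each $x_j$ changes by at most one per slot.

During slots $t-2,t-1,t$, the areas to the left of $x_j(t)-2$ can be visited only by the first $j-1$ agents. The areas to the right of $x_j(t)+2$ can be visited only by the last $M-j$ agents. Each agent visits at most three areas, and $N=3M$. Hence

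$$
-u_t-2\le x_j(t)-3j\le u_t. \tag{15}
$$

Say that agent $j$ *turns* at $t$ if $x_j(t-2),x_j(t-1),x_j(t)$ is not strictly monotone. Such an agent visits at most two areas in these slots, so at most $u_t$ agents turn at $t$.

Fix a realization over $T$ slots, and let $\bar u$ be the average of $u_t$. Some agent turns at most $T\bar u/M$ times. Its trajectory splits into at most $T\bar u/M+1$ strictly monotone pieces. In at least $T/2$ slots we have $u_t\le2\bar u$, and (15) then confines this agent to a fixed set of at most $4\bar u+3$ areas. Each piece visits each area at most once. Thus

$$
T/2\le(T\bar u/M+1)(4\bar u+3).
$$

Since $\bar u\le N$, every $T\ge4(4N+3)$ gives $\bar u(4\bar u+3)\ge M/4$. Hence $\bar u\ge c\sqrt N$ for every realization, and $\Gamma(G)\ge cN^{-1/2}$.

*The chain of cliques.* Use rate-$1/2$ incident areas and $M=\lfloor N/2\rfloor$. As in Appendix V, $\Gamma(K_N)\le2/\sqrt N$ and (14) holds.

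The number of agents in a clique changes by at most two per slot. Its number of new incidents is binomial with parameters $h$ and $1/2$, independently of the past. This variable has expected distance at least $c\sqrt h$ from every fixed number. Summing over the cliques and using (14),

$$
2\,\mathbb Eu_t\ge\mathbb E|X(t)\,\triangle\,\mathcal I(t)|\ge b(c\sqrt h-2).
$$

Consequently,

$$
\Gamma(G)-\Gamma(K_N)\ge\frac{c\sqrt h-2}{2h}-\frac2{\sqrt{bh}} .
$$

For large $b$ and $h$, this is at least a constant times $h^{-1/2}$. Finally, $\kappa(G)\le\alpha(G)\le b=N/h$. ∎
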